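# How Many Eigenvalues Does a Detector Need in Colored Noise? The Case of as Many Noise-Only Samples as Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection of a rank-one complex Gaussian signal in Gaussian noise of unknown covariance, using $m$ sensors, $p\ge m$ test samples and $n=m$ noise-only samples. Let $m\to\infty$ with $m/p$ fixed, and let the signal-to-noise ratio (SNR) $\gamma$ either stay fixed or diverge no faster than $m^{1-\varepsilon_0}$ for some $\varepsilon_0>0$. The largest generalized eigenvalue then has no detection power. We ask how many eigenvalues, with ranks chosen in advance, must be read to recover it. The answer is of order $\ln(m/\gamma)$. For $k\sim\kappa\ln(m/\gamma)$ eigenvalues, we determine the optimal limiting receiver operating characteristic (ROC) and a detector that attains it. At fixed SNR, the ROC and the best ranks come from an explicitly solved obstacle problem. At diverging SNR, the ROC is $P_D=Q\big(Q^{-1}(P_F)-\pi\sqrt{\kappa/2}\big)$. In contrast, the $o(m/\gamma)$ largest eigenvalues have no power even jointly.

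## I. Introduction

An array that does not know its noise covariance can whiten its data with noise-only samples and examine the resulting generalized eigenvalues, or roots [3]. Roy's test keeps only the largest root. Chamain, Dharmawansa, Atapattu and Tellambura [1] found its exact distribution under a rank-one alternative. For $n=m$, they obtained the ROC

$$
P_D=1-\frac{1-P_F}{\big(1+\gamma-\gamma(1-P_F)^{1/mp}\big)^{p}} .
$$

This tends to the diagonal $P_D=P_F$ whenever $\gamma=o(m)$. Power returns when $\gamma$ is proportional to $m$ [2].

The full spectrum does better. Onatski, Moreira and Hallin [4] showed that it retains power below the phase transition. Johnstone and Onatski [5] found the limiting power envelope for real $F$-matrices at fixed SNR, and Dobriban [6] constructed optimal linear spectral statistics for correlated noise. All of these tests use every eigenvalue. We know of no analysis of the ground between one root and all $m$ roots.

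This paper finds the best ROC obtainable from $k$ roots of prescribed ranks. We work with $n=m$ and fixed $m/p\le1$, the regime singled out in [1]. The SNR is fixed, or diverges subject to $\gamma\le m^{1-\varepsilon_0}$. Theorem 2 gives the limiting ROC in terms of $\kappa=\lim k/\ln(m/\gamma)$. It is trivial when $\kappa=0$ and equals that of the full spectrum when $\kappa=\infty$. In between, it is attained by thresholding a weighted sum of transformed roots taken from the interior of the spectrum.

The reason is that the signal moves each root by a fraction of a spacing, while noise moves an interior root by about $\sqrt{\ln m}$ spacings, as Gustavsson [7] found for the Gaussian unitary ensemble. Averaging over logarithmically many well separated roots balances the two effects.

The proof draws on several known ideas. Changes of variables for eigenvalue densities go back to Johansson [8] and were developed in [9], [10]. Lemma 1 follows the loop-equation approach of Bourgade, Mody and Pain [11]. The likelihood ratio approximation is a version of the saddle point argument in [4], [5]. The way many small constraints add up to a penalty term is analogous to the effect found by Cioranescu and Murat [12].

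Throughout, $Q$ is the standard Gaussian tail function and $\dagger$ is the Hermitian transpose. The positive constants $c,C$ do not depend on $m$, and $\asymp$ means equality up to such constants. We write $\|\cdot\|_2$ for the $L^2$ norm under the null hypothesis and $|\mu|$ for the mass of a measure $\mu$.

## II. Problem Formulation

The detector has $p$ independent samples $\mathbf x=\sqrt\rho\,\mathbf h\,\xi+\mathbf n$, where $\xi\sim\mathcal{CN}(0,1)$ and $\mathbf n\sim\mathcal{CN}_m(\mathbf 0,\boldsymbol\Sigma)$ are independent. It also has $n=m$ independent noise-only samples. It tests $\mathcal H_0:\rho=0$ against the hypothesis $\mathcal H_1$ that the SNR $\rho\,\mathbf h^\dagger\boldsymbol\Sigma^{-1}\mathbf h$ equals $\gamma$.

Let $\mathbf W_1,\mathbf W_2$ be the sums of outer products of the two sets of samples, and let $\lambda_1>\dots>\lambda_m$ be the eigenvalues of $\mathbf W_1\mathbf W_2^{-1}$. Their laws $\mathbb P_0,\mathbb P_1$ under the two hypotheses depend only on $m,p,\gamma$.

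**Definition 1.** A *$k$-root detector* consists of a nonrandom set $I$ of at most $k$ ranks and a possibly randomized test based on $(\lambda_i)_{i\in I}$. Both may depend on $m,p,\gamma$. For fixed $P_F\in(0,1)$, let $P_D^\star(k)$ be the largest detection probability among such detectors with false alarm probability at most $P_F$.

We let $m\to\infty$ with $\nu=m/p\in(0,1]$ fixed, in one of two regimes:

- **(F)** $\gamma>0$ is fixed.
- **(G)** $\gamma\to\infty$ and $\gamma\le m^{1-\varepsilon_0}$ for a fixed $\varepsilon_0>0$.

Set

$$
\beta=p-m,\quad b=\frac{4\nu}{(1+\nu)^2},\quad \delta=\frac{\gamma}{1+\nu+\gamma},\quad r=\frac{1-\delta}{1+\delta},\quad M=mr,\quad \ell=\ln\frac m\gamma .
$$

Then $M\asymp m/\gamma$ and $\ln M\sim\ell\asymp\ln m$.

## III. Joint Distribution of the Roots

We show that the signal acts, asymptotically, as a deterministic displacement of the null roots.

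### A. Preliminaries

Write $\lambda_j=\cot^2\theta_j$ and $y_j=\sin^2\theta_j=1/(1+\lambda_j)$, with $0<\theta_1<\dots<\theta_m<\pi/2$. The null density of the $y_j$ is proportional to $\prod_{i<j}(y_i-y_j)^2\prod_j(1-y_j)^\beta$ [14]. Since $y_j-y_i=\sin(\theta_j-\theta_i)\sin(\theta_j+\theta_i)$, the angles have a log-concave density $e^{-H}$, with Hessian form

$$
H''[v]=\sum_{i<j}\left[\frac{2(v_i-v_j)^2}{\sin^2(\theta_i-\theta_j)}+\frac{2(v_i+v_j)^2}{\sin^2(\theta_i+\theta_j)}\right]+\sum_jv_j^2\left[\frac1{\sin^2\theta_j}+\frac{2\beta+1}{\cos^2\theta_j}\right].\tag{1}
$$

Let $\mathcal N$ be the counting measure of the roots. Let $\overline{\mathcal N}$ be the Wachter measure of mass $m$, whose density in $\theta$ is

$$
\varrho(\theta)=\frac{m+p}{\pi}\,\frac{\sqrt{b-\sin^2\theta}}{\cos\theta},\qquad 0\le\theta\le\theta_+=\arcsin\sqrt b .
$$

On its support we also use the coordinates $\phi\in[0,\pi]$ and $\tau\in[0,\infty]$ given by

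$$
y=b\sin^2(\phi/2),\qquad \tau=\tan(\phi/2).
$$

Note that $\varrho\le Cm$ and $\varrho\,d\phi/d\theta=2(m+p)/\pi$. The nominal position $\bar\theta_j$, or $\bar\phi_j$, of root $j$ is defined by $\overline{\mathcal N}[0,\bar\theta_j]=j-\frac12$. A *core* is a range $cr\le\phi\le\pi-c$. On a core, $\varrho\asymp m$ and $\phi\asymp\theta$.

For $g(\phi)=\sum_{q\ge1}g_q\sin q\phi$, define the energy

$$
\|g\|^2=\sum_q q\,g_q^2=\frac2\pi\min_u\int|\nabla u|^2 .\tag{2}
$$

The minimum is over functions on the upper half of the unit disc that equal $g$ on the arc and vanish on the diameter. The signal will be described by

$$
s=\sum_{q\ge1}\frac{\delta^q}{q}\sin q\phi=\arctan\frac\tau r-\arctan\tau,\qquad \|s\|^2=-\ln(1-\delta^2),\qquad \max s=\arcsin\delta .\tag{3}
$$

A *field* is a smooth, odd, $\pi$-periodic function $V(\theta)$. Its score is $D_V=\sum_j[V'(\theta_j)-V(\theta_j)\partial_jH]$. Integration by parts gives, for smooth $X$,

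$$
\mathbb E_0[D_VX]=-\mathbb E_0\sum_jV(\theta_j)\,\partial_jX .\tag{4}
$$

Let $G(a)=\sum_j(y_j+a)^{-1}$. The corresponding transform of $\overline{\mathcal N}$ is

$$
\overline G(a)=\frac{\Delta(a)-\beta a}{2a(1+a)},\qquad \Delta(a)=(m+p)\sqrt{a(a+b)} .
$$

In the $y$ coordinate, the field $V_a=\sin\theta\cos\theta/(2(y+a))$ has velocity

$$
\frac{y(1-y)}{y+a}=1+a-y-\frac{a(1+a)}{y+a}.
$$

Its score is the divergence of this velocity with respect to the null density. Thus

$$
D_{V_a}=a(1+a)G^2+\beta aG-mp=\Delta\,(G-\overline G)+a(1+a)(G-\overline G)^2 .\tag{5}
$$

Finally, let $\mathcal R$ be the event that $\sup_\theta|\mathcal N[0,\theta]-\overline{\mathcal N}[0,\theta]|\le\ln^3m$.

**Lemma 1.**

(a) For every interval $J$, $\|\mathcal N(J)-\overline{\mathcal N}(J)\|_2\le C\ln m$. If $J$ lies in a core and $2\le\overline{\mathcal N}(J)\le\ln m$, the bound improves to $C\ln\overline{\mathcal N}(J)$.

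(b) $\mathbb P_0(\mathcal R^c)$ decays faster than any power of $m$, even if the tolerance in $\mathcal R$ is halved. Also $\mathbb P_1(\mathcal R)\to1$.

*Proof.* Take $a=-y+i\eta$ with $\eta>0$, and factor (5) as

$$
D_{V_a}=a(1+a)(G-\overline G)\Big(G+\overline G+\frac\beta{1+a}\Big).
$$

All three terms in the last factor have nonpositive imaginary parts. The velocity of $V_a$ is at most $2|a(1+a)|/\eta$ in modulus. Apply (4) to the complex conjugate of $G-\overline G$, divide by $a(1+a)$, and take imaginary parts. This gives

$$
|\mathrm{Im}\,\overline G|\;\mathbb E_0|G-\overline G|^2\le2\eta^{-2}\,\mathbb E_0|\mathrm{Im}\,G| .
$$

Since $|\mathrm{Im}\,G|\le|\mathrm{Im}\,\overline G|+|G-\overline G|$, it follows that

$$
\|G-\overline G\|_2\le C/\eta\qquad\text{whenever}\quad\eta\,|\mathrm{Im}\,\overline G|\ge\tfrac13 .\tag{6}
$$

The quantity $\eta|\mathrm{Im}\,\overline G|$ increases with $\eta$. Let $\eta_y$ be the height at which it equals $1$. Then $cm^{-2}\le\eta_y\le1$ for $y\in[0,1]$, and $\eta_y\asymp\theta/m$ on a core.

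Let $J=[y',y'']$ and $h=\max(y''-y',\eta_{y'},\eta_{y''})$. Up to sign, $\pi(\mathcal N-\overline{\mathcal N})(J)$ is the imaginary part of the integral of $G-\overline G$ along the top and the vertical sides of the rectangle of height $h$ over $-J$. Bound (6) applies on the top, and on each vertical side above $\eta_y$.

Below the height $\eta=\eta_y$, a unit mass at signed distance $x$ contributes $\arctan(\eta/x)$. This differs from $\eta x/(x^2+\eta^2)$ by at most $\frac\pi2\eta^2/(x^2+\eta^2)$. That part of the integral is therefore at most $C(1+\eta|G-\overline G|)$, evaluated at height $\eta_y$. Altogether,

$$
\|\mathcal N(J)-\overline{\mathcal N}(J)\|_2\le C\big(1+\ln(h/\eta_{y'})+\ln(h/\eta_{y''})\big),
$$

which proves (a).

The null roots form a determinantal process with a Hermitian kernel, so $\mathcal N(J)$ is distributed as a sum of independent Bernoulli variables [15]. Bernstein's inequality and a union bound over the points $\bar\theta_j$ prove the first part of (b). The signal is a rank-one perturbation of the data matrix. It changes each count $\mathcal N[0,\theta]$ by at most one, which proves the second part. ∎

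### B. Displacement Analysis

**Definition 2.** A sequence of fields is *regular* if

$$
|V^{(j)}(\theta)|\le\frac{C}{m\,\omega(\theta)^j}\quad(j=0,1,2),\qquad \omega(\theta)=m^{\varepsilon-1}+\mathrm{dist}(\theta,Z),
$$

for some $\varepsilon\in(0,1)$ and some set $Z\subset[-\theta_+,\theta_+]$ of $O(\ln m)$ points. Distances are taken modulo $\pi$. We write $\mathbb P_V$ for the law obtained by applying $(\mathrm{id}+V)^{-1}$ to every null angle.

Fixed linear combinations of regular fields are regular. A regular field moves each angle by $O(1/m)$, so Lemma 1 gives $\mathbb P_V(\mathcal R)\to1$.

**Lemma 2.** Let $V$ be regular and put $g=\pi\varrho V$. Uniformly on $\mathcal R$,

$$
\ln\frac{d\mathbb P_V}{d\mathbb P_0}=D_V-\tfrac12\|g\|^2+o(1).\tag{7}
$$

Moreover, $\mathbb E_0D_V^2=\|g\|^2+o(1)$. If $\|g\|\to\sigma$, then $D_V\Rightarrow N(0,\sigma^2)$ under $\mathbb P_0$.

*Proof.* The log likelihood ratio for $tV$ is

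$$
H(\theta)-H(\theta+tV(\theta))+\sum_j\ln(1+tV'(\theta_j)).
$$

At $t=0$ its first derivative is $D_V$. By (1), its second derivative is $-\Gamma(\mathcal N)$, where

$$
\Gamma(\mathcal N)=\iint\big[\psi(\theta,\theta')^2+\psi(\theta,-\theta')^2\big]\,d\mathcal N\,d\mathcal N+2\beta\int\frac{V^2}{\cos^2\theta}\,d\mathcal N,\qquad \psi(\theta,\theta')=\frac{V(\theta)-V(\theta')}{\sin(\theta-\theta')} .
$$

Since $|V'|\le Cm^{-\varepsilon}$, the second derivative changes by a factor $1+O(m^{-\varepsilon})$ for bounded $t$.

We may take $Z$ symmetric. Treating separately the cases where $\mathrm{dist}(\theta,\theta')$ is below and above $\omega(\theta')/2$, we obtain

$$
|\psi|\le\frac{C}{m(\omega(\theta')+\mathrm{dist}(\theta,\theta'))},\qquad |\partial_\theta\psi^2|\le\frac{C}{m^2\,\omega(\theta)\,\omega(\theta')^2}.
$$

As $\int d\theta/\omega\le C\ln^2m$, we have $\Gamma(\overline{\mathcal N})\le C\ln^2m$.

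On $\mathcal R$, replace $\mathcal N$ by $\overline{\mathcal N}$ in one variable at a time and integrate by parts. The error in the double integral is at most

$$
C\ln^5m\int(m\omega)^{-2}\,d(\mathcal N+\overline{\mathcal N})\le Cm^{-\varepsilon}\ln^6m .
$$

The single integral is absent if $\nu=1$. Otherwise $\theta_+<\pi/2$, and $\beta V^2/\cos^2\theta$ has total variation $O(m^{-1}\ln^2m)$. Hence $\Gamma(\mathcal N)=\Gamma(\overline{\mathcal N})+o(1)$ on $\mathcal R$.

Next we show that $\Gamma(\overline{\mathcal N})=\|g\|^2$. Let $\mathcal N_t$ be the image of $\overline{\mathcal N}$ under $\mathrm{id}+tV$. Then $\Gamma(\overline{\mathcal N})$ is the second derivative at zero of

$$
-\iint\ln|y-y'|\,d\mathcal N_t\,d\mathcal N_t-\beta\int\ln(1-y)\,d\mathcal N_t .
$$

Suppose first that $V$ is supported inside $(0,\theta_+)$. On the support, $2\,\mathrm{Re}\,\overline G(-y)=-\beta/(1-y)$, so the part linear in $\mathcal N_t-\overline{\mathcal N}$ vanishes. By the cosine expansion of the logarithm, the quadratic part is

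$$
\sum_q\frac2q\Big(\int\cos q\phi\;d(\mathcal N_t-\overline{\mathcal N})\Big)^2=\frac{t^2}2\sum_qq\,g_q^2+o(t^2).
$$

For general $V$, fix $m$ and cut $V$ off within distance $h$ of both ends. The removed part has $\Gamma(\overline{\mathcal N})=O(h)$, because at each end either $V$ vanishes or $\varrho$ vanishes like a square root. Letting $h\to0$ extends the identity. This proves (7).

Differentiating $\mathbb E_0[d\mathbb P_{tV}/d\mathbb P_0]=1$ twice gives $\mathbb E_0D_V^2=\mathbb E_0\Gamma(\mathcal N)$. The contribution of $\mathcal R^c$ is negligible because $\Gamma(\mathcal N)\le Cm^2$. Finally, (7) gives, for every real $t$,

$$
\mathbb E_0[e^{tD_V};\mathcal R]=\mathbb P_{tV}(\mathcal R)\,e^{t^2\|g\|^2/2+o(1)} .
$$

The Gaussian limit follows. ∎

The displacement caused by the signal is the following field. With $a_\gamma=br^2/(1-r^2)$, set

$$
w=\int_{a_\gamma}^\infty\frac{V_a}{\Delta(a)}\,da=\frac{\sin\theta\cos\theta}{m+p}\int_r^1\frac{dx}{(1-x^2)\sin^2\theta+bx^2}.\tag{8}
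$$

The second form comes from the substitution $x^2=a/(a+b)$. It shows that $|w^{(j)}|\le Cm^{-1}(|\sin\theta|+r)^{-j}$ for $j\le2$, so $w$ is regular. Evaluating the integral gives $\pi\varrho w=s$.

**Theorem 1.** In regimes (F) and (G), the total variation distance between $\mathbb P_1$ and $\mathbb P_w$ tends to zero.

*Proof.* Let $\Lambda=-\sum_j\ln(y_j+a_\gamma)$. Both laws give $\mathcal R$ probability tending to one. It therefore suffices to show that both log likelihood ratios equal $\Lambda+\text{const}+o(1)$ uniformly on $\mathcal R$, where the constants may depend on $m$.

By (5) and (8),

$$
D_w=\Lambda+\text{const}+\int_{a_\gamma}^\infty\frac{a(1+a)}{\Delta(a)}(G-\overline G)^2\,da .\tag{9}
$$

On $\mathcal R$ we have $|G-\overline G|\le\ln^3m/(a(1+a))$, so the integral is $O(M^{-1}\ln^6m)$. Lemma 2 now settles $\mathbb P_w$.

For a rank-one alternative, James's formula [14] makes $d\mathbb P_1/d\mathbb P_0$ proportional to the average of $\big(\sum_j|u_j|^2(1+\gamma y_j)\big)^{-m-p}$ over unit vectors $\mathbf u\in\mathbb C^m$. Hence

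$$
\frac{d\mathbb P_1}{d\mathbb P_0}\propto\int_{\mathbb R_+^m}\Big(\sum_jt_j\Big)^pe^{-\sum_j(y_j+1/\gamma)t_j}\,dt\;\propto\;e^{\Lambda}f_Y(0).
$$

Here $f_Y$ is the density, for fixed roots, of

$$
Y=\sum_{j=1}^m\frac{E_j}{y_j+a_\gamma}-\sum_{j=1}^{p+1}\frac{E_j'}{1/\gamma-a_\gamma},
$$

and the $E_j,E_j'$ are independent standard exponential variables.

We have $a_\gamma=\nu/(\gamma(1+\nu+\gamma))<1/\gamma$, and substitution gives $\overline G(a_\gamma)=p/(1/\gamma-a_\gamma)$. On $\mathcal R$, the variable $a_\gamma Y$ therefore has bounded weights and mean $O(\ln^3m)$. Its variance is a nonrandom number of order $M$, plus $O(\ln^3m)$. After standardization it is asymptotically normal. Its density is log-concave, so the densities converge as well. Thus $f_Y(0)=\text{const}\cdot(1+o(1))$ uniformly on $\mathcal R$. ∎

## IV. ROC of the Best $k$-Root Detector

### A. The Optimal ROC Profile

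At fixed SNR, the answer is expressed through the following quantities. For $0<\tau_1<\sqrt r$, put $\tau_2=r/\tau_1$ and

$$
f(\tau)=\frac{1-r^2}{\sqrt{(1+\tau_1^2)(1+\tau_2^2)}}\cdot\frac{\sqrt{|(\tau^2-\tau_1^2)(\tau^2-\tau_2^2)|}}{(\tau^2+r^2)(\tau^2+1)} .
$$

Given $0<\kappa<\infty$, choose $\tau_1$ so that

$$
\int_{\tau_1}^{\tau_2}f\,d\tau=\pi\kappa\int_0^{\tau_1}f\,d\tau .\tag{10}
$$

A solution exists because the ratio of the two integrals tends to $\infty$ as $\tau_1\to0$ and to $0$ as $\tau_1\to\sqrt r$. Define

$$
d\mu=\frac2\pi f\,d\tau\ \text{ on }[\tau_1,\tau_2],\qquad d_\kappa^2=\int s\,d\mu .\tag{11}
$$

The potential of a measure $\mu$ is

$$
U^\mu=\sum_q\frac{\sin q\phi}q\int\sin q\phi'\,d\mu(\phi')=\frac12\int\ln\frac{\tau+\tau'}{|\tau-\tau'|}\,d\mu(\tau').
$$

Its energy inner product with any $g$ is $\int g\,d\mu$. In particular, $s$ is the potential of the measure $\mu_\delta$ with density $\frac2\pi\sum_q\delta^q\sin q\phi$ in $\phi$.

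**Lemma 3.** For the measure (11),

$$
d_\kappa^2=\|U^\mu\|^2+\frac{|\mu|^2}{2\kappa}=\min_e\Big\{\|s-e\|^2+2\kappa\max|e|^2\Big\},\tag{12}
$$

where $e$ ranges over Lipschitz functions on $[0,\pi]$ that vanish at both ends. Moreover,

$$
\|s\|^2-\frac{2\ln^2r}{\pi^2\kappa}\le d_\kappa^2\le\min\big\{\|s\|^2,\ 2\kappa\arcsin^2\delta\big\}.\tag{13}
$$

*Proof.* Let $K$ be the constant prefactor in $f$, and consider

$$
\Psi(z)=\frac{(1-r)(r-z)+K\sqrt{(z-\tau_1^2)(z-\tau_2^2)}}{(z+r^2)(z+1)},
$$

where the square root behaves like $z$ at infinity. Since $\tau_1\tau_2=r$, the numerator vanishes at $-1$ and at $-r^2$. Also $\Psi(\infty)=0$, and $\mathrm{Im}\,\Psi=f$ just above the cut. Cauchy's formula gives $\Psi(z)=\int\tau'(\tau'^2-z)^{-1}d\mu(\tau')$. Hence $dU^\mu/d\tau=\mathrm{Re}\,\Psi(\tau^2)$.

The rational part of $\Psi(\tau^2)$ is $ds/d\tau$. So $e_\star=s-U^\mu$ has derivative $f$, $0$ and $-f$ on the three intervals separated by $\tau_1$ and $\tau_2$. It is Lipschitz in $\phi$ and vanishes at both ends. On the support of $\mu$ it equals its maximum, which by (10) is $|\mu|/(2\kappa)$.

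For any $e$ and any positive measure $\mu'$ of finite energy, completing two squares gives

$$
\|s-e\|^2+2\kappa\max|e|^2\ge2\int s\,d\mu'-\|U^{\mu'}\|^2-\frac{|\mu'|^2}{2\kappa}.
$$

Equality holds at $(e_\star,\mu)$, and $\int s\,d\mu=\|U^\mu\|^2+\int e_\star\,d\mu$. This proves (12). For (13), take $e=0$, $e=s$, and $\mu'=\mu_\delta$, whose mass is $\frac2\pi\ln(1/r)$. ∎

We now describe the detector. In regime (F), use the measure (11). In regime (G), use

$$
d\mu=\frac{\pi\kappa}{\ln A}\,\frac{d\phi}\phi\ \text{ on }[Ar,A^2r],\qquad A=\ln\min(\gamma,\ell).
$$

Cut the support of $\mu$ into $k$ intervals of equal mass. Let $B_i$ be the block of ranks $j$ for which $\bar\phi_j$ lies in the $i$th interval. Let $j_i$ be a middle rank of $B_i$, and put $\varrho_i=\varrho(\bar\theta_{j_i})$. The detector declares a signal when

$$
T=-\frac{\pi|\mu|}k\sum_{i=1}^k\varrho_i\,\theta_{j_i}\tag{14}
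$$

exceeds its null $(1-P_F)$-quantile.

**Theorem 2.** Let $n=m\to\infty$ with $m/p\in(0,1]$ fixed, and suppose that $k/\ln(m/\gamma)\to\kappa\in[0,\infty]$. Then

$$
P_D^\star(k)\to Q\big(Q^{-1}(P_F)-d\big),\qquad d^2=\begin{cases}d_\kappa^2&\text{in regime (F)},\\ \pi^2\kappa/2&\text{in regime (G)}.\end{cases}
$$

Here $d_0=0$ and $d_\infty^2=-\ln(1-\delta^2)$. For $0<\kappa<\infty$, the detector (14) attains the limit.

The proof occupies the next two subsections. The value $d_\infty$ is the complex counterpart of the full-spectrum envelope in [5].

### B. Upper Bound on the Detection Probability

A detector cannot distinguish the displacement $w$ from another one that moves the observed roots in the same way. We construct such a displacement with nearly the least possible energy.

**Lemma 4.** Let $0<\kappa<\infty$, $|I|\le k$ and $\epsilon>0$. There is a regular field $V$ with $\limsup\|\pi\varrho V\|^2\le d^2+\epsilon$ such that, on $\mathcal R$ and for large $m$, $V=w$ within distance $\ell/m$ of every $\theta_i$ with $i\in I$.

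*Proof.* We first choose a smooth function $e$, supported in a core, with $|e^{(j)}(\phi)|\le C\phi^{-j}$ for $j\le2$.

In regime (F), cut off and mollify $e_\star$. This gives a fixed $e$ that comes arbitrarily close to the minimum in (12).

In regime (G), multiply $s$ by a cutoff that equals one on $[2hr,\pi-2h]$ and vanishes outside $[hr,\pi-h]$. Then $\max|e|\le\pi/2$. The difference $s-e$ has two pieces, and for each the product of width and Lipschitz constant is $O(h)$. By (2),

$$
\|s-e\|\le Ch .\tag{15}
$$

Enlarge the core slightly, and mark the points $\exp(\mathrm i\bar\phi_j)$, $j\in I$, that fall in the enlarged core. Put $R_1=M^{\varepsilon}/m$ and $R_2=M^{1-\varepsilon}/m$ for a small $\varepsilon>0$. At a point of the disc at distance $x$ from the marked set, define

$$
\chi=\min\Big\{1,\ \frac{\ln^+(R_2/x)}{\ln(R_2/R_1)}\Big\}.
$$

Each marked point contributes at most $\pi/\ln(R_2/R_1)$ to $\int|\nabla\chi|^2$. Mollify $\chi$ by averaging over rotations through angles at most $R_1/4$. This does not increase the integral.

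Extend $e$ to be constant along rays. Then $\int\chi^2|\nabla e|^2\le Ck(R_2/r)^2\to0$, so (2) gives

$$
\limsup\|\chi e\|^2\le\frac{2\kappa}{1-2\varepsilon}\,\limsup\max|e|^2 .\tag{16}
$$

Set $V=w-(1-\chi)e/(\pi\varrho)$, extended oddly and periodically. This field is regular: take $Z$ to contain $0$, the marked points, the $O(k)$ corners of $\chi$ before smoothing, and their reflections.

On $\mathcal R$, a marked root lies within $C\ln^3m/m$ of its nominal position, so $\chi=1$ around it. An unmarked root with rank in $I$ stays away from the support of $e$. Thus $V=w$ where required.

Finally, $\pi\varrho V=(s-e)+\chi e$. In regime (F), $\chi e$ is bounded in energy and tends to zero in $L^2(d\phi)$. It is therefore asymptotically orthogonal to the fixed function $s-e$, and (12) and (16) give the energy bound. In regime (G), use (15), (16) and the triangle inequality with $h$ small. ∎

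By Theorem 1 and Lemma 4, the laws of $(\theta_i)_{i\in I}$ under $\mathbb P_1$ and $\mathbb P_V$ differ by $o(1)$ in total variation. Along any subsequence on which $\|\pi\varrho V\|\to\sigma$, Lemma 2 shows that $\ln(d\mathbb P_V/d\mathbb P_0)\Rightarrow N(-\sigma^2/2,\sigma^2)$ under $\mathbb P_0$. By the Neyman–Pearson lemma and Le Cam's third lemma, the limiting detection probability is at most $Q(Q^{-1}(P_F)-\sigma)$. Letting $\epsilon\to0$ proves the upper bound in Theorem 2 for $0<\kappa<\infty$.

### C. Attainment of the Bound

Let $0<\kappa<\infty$. In both regimes the blocks lie in a core, $\ln|B_i|\sim\ell$ uniformly in $i$, and $\varrho$ varies by a factor $1+o(1)$ across each block.

We use the Brascamp–Lieb inequality [13], which states that

$$
\mathrm{Var}_0X\le\mathbb E_0\big[\nabla X^{\mathsf T}(H'')^{-1}\nabla X\big].
$$

From (1) we have both $H''[v]\ge m\sum_jv_j^2$ and $H''[v]\ge\sum_jj\,v_j^2/\theta_j^2$. Therefore

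$$
\mathrm{Var}_0X\le\frac1m\,\mathbb E_0\sum_j(\partial_jX)^2,\qquad \mathrm{Var}_0X\le\mathbb E_0\sum_j\frac{\theta_j^2}{j}(\partial_jX)^2 .\tag{17}
$$

Write $T=T_1+T_2$, where $T_1$ is obtained from (14) by replacing each $\theta_{j_i}$ with the average angle over $B_i$.

**Lemma 5.** $\limsup\mathrm{Var}_0T_2\le|\mu|^2/(2\kappa)$.

*Proof.* *Step 1: gaps.* For ranks $j$ and $j+q$ in $B_i$, we claim that

$$
\varrho_i\|\theta_{j+q}-\theta_j\|_2\le\sigma_q:=\begin{cases}(1+o(1))\,q,&q\ge\ell^4,\\ C\max(q,\sqrt\ell),&q<\ell^4.\end{cases}\tag{18}
$$

We may take $\sigma_q\ge q$. The first case follows from Lemma 1(b).

For the second, let $q_0=\lceil\sqrt\ell\rceil$. By Lemma 1(a), $\theta_j$ lies within $C\ell/m$ of $\bar\theta_j$ with probability at least $3/4$. Cover this range by $O(\sqrt\ell)$ adjacent intervals of $\overline{\mathcal N}$-mass $3q_0$, and add one more on the right. Again by Lemma 1(a), each contains more than $q_0$ roots except with probability $O(\ell^{-1}\ln^2\ell)$.

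Hence $\theta_{j+q_0}-\theta_j\le Cq_0/m$ with probability at least $2/3$. By Borell's lemma [16], the $L^2$ norm of a linear functional of a log-concave vector is at most a constant times the $2/3$-quantile of its modulus. This proves (18) for $q=q_0$. Monotonicity and the triangle inequality give the other values.

*Step 2: a deterministic inequality.* For a vector $u$ on a block of length $L$, with mean $\bar u$, put

$$
\mathcal E(u)=\sum_{j<j'}\frac{2(u_j-u_{j'})^2}{\sigma_{j'-j}^2}.
$$

Label the middle rank $0$. We claim that

$$
(u_0-\bar u)^2\le(1+o(1))\frac{\ell}{2\pi^2}\,\mathcal E(u).\tag{19}
$$

Assume $\bar u=0$, so that $\sum_ju_j^2\le CL\,\mathcal E(u)$. Let $\tilde u_j=(1-4|j|/L)_+u_j$ for $j\in\mathbb Z$, and fix a small $\epsilon>0$. The triangle inequality gives

$$
\sum_j\sum_{1\le q\le\epsilon L}\frac{2(\tilde u_{j+q}-\tilde u_j)^2}{\sigma_q^2}+\frac\epsilon L\sum_j\tilde u_j^2\le(1+C\sqrt\epsilon)\,\mathcal E(u).
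$$

By Parseval's identity and Cauchy–Schwarz,

$$
u_0^2\le(1+C\sqrt\epsilon)\,\mathcal E(u)\,\frac1\pi\int_0^\pi\frac{dx}{\Omega(x)+\epsilon/L},\qquad \Omega(x)=\sum_{1\le q\le\epsilon L}\frac{4(1-\cos qx)}{\sigma_q^2}.
$$

On $[\ell/L,\ell^{-5}]$, a Riemann sum gives $\Omega(x)\ge(2\pi-o(1))x$. On all of $[1/(\epsilon L),\pi]$ we have $\Omega(x)\ge c\min(x,\ell^{-1/2})$. The integral is therefore at most $(1+o(1))\ell/(2\pi)+O(\sqrt\ell)+\epsilon^{-2}$. Since $\epsilon$ is arbitrary, (19) follows.

*Step 3: the variance.* By Hilbert space duality, (19) provides nonrandom coefficients $c_{jj'}$ on each block such that

$$
u_0-\bar u=\sum_{j<j'}c_{jj'}(u_j-u_{j'}),\qquad \frac12\sum_{j<j'}c_{jj'}^2\,\sigma_{j'-j}^2\le(1+o(1))\frac\ell{2\pi^2}.
$$

The blocks are disjoint, so (1) and Cauchy–Schwarz give

$$
\nabla T_2^{\mathsf T}(H'')^{-1}\nabla T_2\le\frac{\pi^2|\mu|^2}{2k^2}\sum_i\varrho_i^2\sum_{j<j'\text{ in }B_i}c_{jj'}^2(\theta_j-\theta_{j'})^2 .
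$$

By (18), the expectation of the right side is at most $(1+o(1))|\mu|^2\ell/(2k)$. The Brascamp–Lieb inequality completes the proof. ∎

**Lemma 6.** $\limsup\mathrm{Var}_0T\le d^2$.

*Proof.* In regime (G), the ranks in the blocks satisfy $|\partial_jT_1|\le Cm/(j\ln A)$ and $\mathbb E_0\theta_j^2\le Cj^2/m^2$. The sum of $1/j$ over these ranks is $O(\ln A)$. The second inequality in (17) gives $\mathrm{Var}_0T_1\le C/\ln A\to0$. Since $|\mu|=\pi\kappa$, Lemma 5 finishes this case.

In regime (F), $\partial_jT_1=-\pi\,(d\mu/d\theta)(\bar\theta_j)+o(1)$ uniformly in $j$. For $x\in(0,1)$, let $\Lambda_x,w_x,\mu_x$ denote $\Lambda,w,\mu_\delta$ at the SNR for which $\delta=x$. On the support, the summand of $\Lambda_x$ is $2\sum_qx^q\cos(q\phi)/q$ plus a constant. Its derivative is thus $-\pi\,d\mu_x/d\theta$.

The densities of the $\mu_x$ span a dense subspace of $L^2(d\phi)$, because a function orthogonal to all of them has vanishing sine coefficients. Choose a finite linear combination $\tilde\mu$ whose density is within $\epsilon$ of that of $\mu$ in this space. Let $\tilde\Lambda$ and $\tilde w$ be the corresponding combinations.

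Since $\varrho\,d\phi/d\theta=2(m+p)/\pi$, the first inequality in (17) gives $\limsup\mathrm{Var}_0(T_1-\tilde\Lambda)\le C\epsilon^2$. The remainder in (9) is $o(1)$ on $\mathcal R$ and polynomially bounded elsewhere. Hence

$$
\limsup\mathrm{Var}_0(T_1-D_{\tilde w})\le C\epsilon^2 .
$$

By Lemma 2, $\mathbb E_0D_{\tilde w}^2\to\|U^{\tilde\mu}\|^2=\|U^\mu\|^2+O(\epsilon)$. By (4), $\mathbb E_0[D_{\tilde w}T_2]\to0$, because $m\tilde w$ is uniformly Lipschitz and the angular widths of the blocks tend to zero. Letting $\epsilon\to0$, Lemma 5 and (12) give

$$
\limsup\mathrm{Var}_0T\le\|U^\mu\|^2+\frac{|\mu|^2}{2\kappa}=d_\kappa^2 .\qquad∎
$$

*Proof of Theorem 2.* Let $0<\kappa<\infty$. In both regimes, uniformly on $\mathcal R$,

$$
\frac{\pi|\mu|}k\sum_i\varrho_i\,w(\theta_{j_i})=\int s\,d\mu+o(1)=d^2+o(1).\tag{20}
$$

In regime (G) this holds because $s\to\pi/2$ on the support of $\mu$.

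Take $V$ from Lemma 4 with $I=\{j_1,\dots,j_k\}$. By (4) and (20), $\mathbb E_0[D_VT]\to d^2$. Lemmas 2 and 6 then give

$$
\limsup\mathbb E_0(T-\mathbb E_0T-D_V)^2\le d^2-2d^2+(d^2+\epsilon)=\epsilon .
$$

Every subsequential limit of $D_V$ is centered Gaussian. Its variance is at most $d^2+\epsilon$, and at least $d^2$ by Cauchy–Schwarz. Since $\epsilon$ is arbitrary, $T-\mathbb E_0T\Rightarrow N(0,d^2)$ under $\mathbb P_0$.

The map $(\mathrm{id}+w)^{-1}$ sends $\theta$ to $\theta-w(\theta)+o(1/m)$. By (20), it increases $T$ by $d^2+o(1)$ on $\mathcal R$. Theorem 1 therefore gives $T-\mathbb E_0T\Rightarrow N(d^2,d^2)$ under $\mathbb P_1$. Hence (14) attains the upper bound of Section IV-B.

The cases $\kappa=0$ and $\kappa=\infty$ follow from the monotonicity of $P_D^\star(k)$ in $k$, together with (13). For $\kappa=\infty$ in regime (F), the upper bound comes from Theorem 1 and Lemma 2 with $V=w$. ∎

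### D. Consequences for Detector Design

**Corollary 1.** In regimes (F) and (G), every detector based on the $o(m/\gamma)$ largest roots, with false alarm probability at most $P_F$, has $\limsup P_D\le P_F$.

*Proof.* The cutoff leading to (15) is available in both regimes. On $\mathcal R$, the observed roots have $\phi=o(r)$, so $V=w-e/(\pi\varrho)$ agrees with $w$ around them. Since $\|\pi\varrho V\|\le Ch$, the argument of Section IV-B applies with $\sigma\le Ch$. Let $h\to0$. ∎

**Corollary 2.** Fix a target $P_D\in(P_F,1)$ and put $D=Q^{-1}(P_F)-Q^{-1}(P_D)$. Let $k\sim\kappa_0\ln m$ and $\gamma=m^\zeta$, with $\kappa_0>0$ and $0<\zeta<1$. For large $m$, some $k$-root detector meets the target if

$$
\zeta>1-\frac{\pi^2\kappa_0}{2D^2},
$$

and none does if the reverse strict inequality holds.

*Proof.* Apply Theorem 2 with $\kappa=\kappa_0/(1-\zeta)$. ∎

*Remark 1.* To leading order in the range of Corollary 2, each additional root lowers the required SNR by $21.4/D^2$ dB, starting from the level $\gamma\asymp m$ that Roy's test needs.

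*Remark 2.* At fixed SNR, the support of $\mu$ shrinks to $\tau=\sqrt r$ as $\kappa\to0$. When $p=m$, this is the point $\lambda=1+\gamma$. With a small budget, the detector (14) thus reads the sample roots that lie near the population eigenvalue.

## V. Conclusion

With as many noise-only samples as sensors, Roy's test loses all power at SNRs where the spectrum is still informative. For fixed $m/p\le1$, and SNR fixed or diverging no faster than $m^{1-\varepsilon_0}$, we have shown that order $\ln(m/\gamma)$ roots of prescribed ranks are necessary and sufficient for nontrivial power. We have also determined the optimal limiting ROC for every such budget, with an explicit detector that attains it. The results are asymptotic, and the logarithmic scale suggests that convergence is slow. Adaptively chosen ranks, real-valued data and the case $n>m$ are not covered here.
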